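# Only the Gibbs Step Rescues Non-Smooth Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which randomized line searches allow coordinate descent to minimize non-smooth convex functions. The question arises in multi-class deep boosting, where randomization was proposed as a remedy for stalling. We consider all rules that draw the next point from a distribution depending continuously on the restriction of the objective $F$ to the current coordinate line. Only one of them works: the Gibbs step, which samples with density proportional to $e^{-F/T}$. For every other rule, there is a piecewise-linear convex function on which cyclic coordinate descent either stalls or drifts uphill, under every annealing schedule. When coordinates are chosen uniformly at random and the noise level is fixed, every rule other than exact minimization and the Gibbs step diverges on some smooth convex function. In contrast, the Gibbs step reaches any accuracy in polynomially many updates.

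## 1 Introduction

Many boosting algorithms are instances of coordinate descent. Their convergence is well understood when the objective is smooth, or smooth plus a separable penalty [Luo and Tseng, 1992, Tseng, 2001, Telgarsky, 2012, Karimireddy et al., 2019]. For other convex objectives, a point can be optimal along every coordinate without being a minimizer [Warga, 1963].

Kuznetsov et al. [2014] met this obstacle in their work on multi-class deep boosting. Their tightest surrogate, $F_{\max}$, contains a maximum over labels and falls outside their convergence theorem. They suggested adding a small random vector whenever the descent stalls. Other local remedies are known in special cases. A fixed overshoot works for network flow problems [Bertsekas and Eckstein, 1988], and simulated annealing samples each coordinate from a Gibbs distribution [Geman and Geman, 1984]. One could also add Gaussian noise to the exact step, or draw uniformly among the nearly optimal steps. Which of these remedies work for all convex functions?

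One might expect any small, non-degenerate noise to suffice, since a convex function has no spurious local minima. We show that the distribution of the noise is in fact forced. Any departure from the Gibbs distribution, however small, either leaves the algorithm able to stall or can be converted by a convex objective into steady uphill motion. Reducing the noise slows this motion but does not reverse it. To our knowledge, no such characterization was known.

The guiding idea comes from physics. Fluctuations that are out of thermal equilibrium can drive a ratchet [Reimann, 2002]. Moreover, the only states from which no work can be extracted, even from many copies, are Gibbs states and ground states [Pusz and Woronowicz, 1978, Lenard, 1978]. Those theorems allow arbitrary external control of the system. Here, the machine must be one fixed convex function, and all of its parts are moved by the unknown rule.

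Section 2 examines random restarts and defines line searches. Section 3 presents our results, which are proven in Appendices A–C. Appendix D discusses related algorithms.

## 2 Randomizing coordinate descent

### 2.1 Random restarts

For base hypotheses $h_j\colon \mathcal X\times\mathcal Y\to[0,1]$ and weights $\boldsymbol\alpha\ge0$, the objective of Kuznetsov et al. [2014] is
$$F_{\max}(\boldsymbol\alpha)=\frac1m\sum_{i=1}^m\max_{y\ne y_i}\Phi\Big(1-\sum_{j=1}^N\alpha_j\big(h_j(x_i,y_i)-h_j(x_i,y)\big)\Big)+\sum_{j=1}^N\Lambda_j\alpha_j .$$
Their algorithm, MDeepBoostMax, selects the steepest coordinate and minimizes exactly along it.

**Proposition 1.** *Suppose that MDeepBoostMax is restarted from a random non-negative point whenever it stalls, with a distribution depending only on the past iterates. Then it fails to minimize $F_{\max}$ on some problem with three classes, two base hypotheses and $\Phi=\exp$.*

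*Proof.* Take one example, with label 1, and $\Lambda_j=0$. Let the scores be $h_1=(\frac12,0,1)$ and $h_2=\frac1{16}(8,10\pm1,6\pm1)$. The two choices of sign give
$$F^\pm(\boldsymbol\alpha)=\exp\big(1+|\alpha_1/2-\alpha_2/8|\pm\alpha_2/16\big).$$
Off the line $\alpha_2=4\alpha_1$, we have $|\partial_1F^\pm|=F^\pm/2$ and $|\partial_2F^\pm|\le3F^\pm/16$. Thus, the algorithm sets $\alpha_1=\alpha_2/4$, and it then stalls. The iterates therefore have the same distribution for both signs. But minimizing $F^+$ requires $\alpha_2\to0$, while minimizing $F^-$ requires $\alpha_2\to\infty$. □

Greedy selection never visits the useful coordinate in this example. From now on, we visit the coordinates cyclically or at random, and ask how the step should be randomized. The objective $F$ is a convex function on all of $\mathbb R^N$.

### 2.2 Line searches

Let $\mathcal C$ be the set of convex functions $\varphi\colon\mathbb R\to\mathbb R$ that tend to $+\infty$ at $\pm\infty$. We write $\varphi_n\to\varphi$ for pointwise convergence up to additive constants. We denote by $W_2$ the Wasserstein distance, which metrizes weak convergence together with convergence of second moments.

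**Definition.** A *line search* is a Borel map assigning to each $\varphi\in\mathcal C$ a distribution $\mu_\varphi$ on $\mathbb R$ with finite second moment, such that:

1. $\mu_{\varphi(\cdot-a)+b}$ is the translate of $\mu_\varphi$ by $a$, for all $a,b\in\mathbb R$;
2. $W_2(\mu_{\varphi_n},\mu_\varphi)\to0$ whenever $\varphi_n\to\varphi$ and $\varphi$ has a unique minimizer.

A line search is *exact* if $\mu_\varphi$ is the point mass at the minimizer. It is *Gibbs* if, for some fixed $T>0$, $\mu_\varphi$ has density proportional to $e^{-\varphi/T}$. Both requirements refer to all $\varphi$ with a unique minimizer.

Other examples are the minimizer plus any fixed noise of finite variance, and the uniform distribution, midpoint or right endpoint of $\{\varphi\le\min\varphi+1\}$. Finite mixtures of line searches are line searches. We assume no symmetry or scale invariance.

To update a coordinate at *noise level* $\sigma>0$, let $\varphi$ be $F$ viewed as a function of that coordinate; we call it the *line function*. The new value is $\sigma S$, where $S\sim\mu_{\varphi(\sigma\,\cdot)/\sigma}$. In the examples above, this multiplies the temperature, the additive noise or the tolerance by $\sigma$.

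In *cyclic descent*, sweep $t$ updates every coordinate once, in order, at level $\sigma_t\in(0,1]$, and ends at $\boldsymbol\alpha_t$. The *schedule* $(\sigma_t)$ is arbitrary, and $\sigma_t$ may depend on $F$ and on all earlier sweeps.

### 2.3 Basic properties

Let $q(s)=s^2/2$. For $0<a\le b$, let $\mathcal C_{a,b}$ be the set of functions $\varphi$ such that $\varphi-aq$ and $bq-\varphi$ are convex. Its members with $\varphi(0)=\min\varphi=0$ form a compact set, on which $\mu$ is continuous. This yields two facts.

* **(F1)** The second moment of $\mu_\varphi$ about the minimizer of $\varphi$ is bounded over $\mathcal C_{a,b}$.
* **(F2)** $W_2(\mu_\varphi,\mu_\chi)\to0$ as $\sup|\varphi'-\chi'|\to0$, uniformly over $\varphi,\chi\in\mathcal C_{a,b}$.

Let $\mathcal S$ be the set of $C^\infty$ functions that belong to some $\mathcal C_{a,b}$ and have a bounded third derivative. We will recognize the Gibbs step through Stein's identity.

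**Lemma 1.** *Suppose that, for some $T\ge0$, all $\varphi\in\mathcal S$ and all smooth compactly supported $h$,*
$$\mathrm E[\varphi'(U)h(U)]=T\,\mathrm E[h'(U)],\qquad U\sim\mu_\varphi. \tag{1}$$
*Then $\mu$ is exact if $T=0$ and Gibbs if $T>0$.*

*Proof.* Let $\varphi\in\mathcal S$. If $T=0$, then $\varphi'(U)=0$ almost surely. If $T>0$, then (1) says that $e^{\varphi/T}\mu_\varphi$ has distributional derivative zero, so it is a multiple of Lebesgue measure. The set $\mathcal S$ is dense in $\mathcal C$: take the $n$-Lipschitz envelope, mollify it and add $q/n$. The result follows by continuity. □

## 3 Convergence guarantees

### 3.1 Cyclic order

We call $F$ a *gauge* if it is a maximum of finitely many linear forms and is positive outside the origin. Its minimum is $F(0)=0$. Up to an additive constant, a gauge is an objective $F_{\max}$ with one example and the hinge loss, provided scores and weights may be arbitrary real numbers.

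A small example shows what can go wrong. Let $\varphi(s)=\max(s,-2s)$ and
$$F(\boldsymbol\alpha)=\varphi(\alpha_1+\alpha_3)+\varphi(\alpha_2+\alpha_3)+\tfrac12|\alpha_3|.$$
Use exact minimization plus $\sigma$ times a standard Gaussian. The first two updates set $\alpha_j=-\alpha_3+\sigma\xi_j$, and the minimizer along the third coordinate is $\max(-\alpha_1,-\alpha_2)$. Thus, each sweep adds $\sigma\max(-\xi_1,-\xi_2)+\sigma\xi_3$ to $\alpha_3$. This increment has mean $\sigma/\sqrt\pi$, so the iterates climb although the noise is centered.

Our main result states that only the Gibbs step escapes all such examples.

**Theorem 1.** *Let $\mu$ be a line search that is not Gibbs. Then there is a gauge $F$ on which cyclic descent behaves as follows.*

*(a) If $\mu_{|\cdot|}$ is the point mass at $0$, there is a starting point $\boldsymbol\alpha_0\ne0$ at which the iterates remain, under every schedule.*

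*(b) Otherwise, there are a coordinate $p$ and constants $\delta,\kappa,C>0$ such that, for every starting point, every schedule and every $R>0$, with probability at least $1-C/R$,*
$$F(\boldsymbol\alpha_t)\ge\delta\Big(p(\boldsymbol\alpha_0)-R+\kappa\sum_{s=1}^t\sigma_s\Big)\qquad\text{for all }t. \tag{2}$$

In case (b), $F(\boldsymbol\alpha_t)\to\infty$ almost surely whenever $\sum_t\sigma_t=\infty$, even if the algorithm starts at the minimizer. If $p(\boldsymbol\alpha_0)$ is large, no schedule converges.

The theorem also has a consequence for sampling. Suppose that the conditional distributions of a systematic-scan Gibbs sampler are replaced by those of a line search $\mu$ that approximates them. Unless $\mu$ is itself Gibbs, the sampler is transient for some log-concave target, however accurate the approximation.

Some rules, such as Metropolis steps, also depend on the current position on the line. They are described by Markov kernels $P_\varphi(s,\cdot)$, and Theorem 1 constrains their equilibrium.

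**Corollary 1.** *Let $\mu$ be as in Theorem 1(b). Suppose that $P^L_{\varphi_L}(s_L,\cdot)\to\mu_\varphi$ weakly as $L\to\infty$, whenever $(s_L)$ is bounded, $\varphi_L\to\varphi$ and $\varphi$ has a unique minimizer. Run cyclic descent with $L$ applications of $P$ per update. Then, for some gauge $F$ and any starting point, $e_L=\liminf_t\frac1t\sum_{s\le t}\mathrm E[F(\boldsymbol\alpha_s)]$ tends to infinity with $L$.*

### 3.2 Random order

The proof of Theorem 1 relies on the fixed order of the updates. A different construction shows that randomizing the order does not remove the phenomenon.

**Theorem 2.** *Let $\mu$ be neither exact nor Gibbs. There is a smooth convex function $F$ that has a bounded Hessian, attains its minimum, has all its line functions in $\mathcal C$, and satisfies the following. If each step updates an independent uniformly chosen coordinate at noise level 1, then, from every starting point, $\liminf_tF(\boldsymbol\alpha_t)/t>0$ almost surely.*

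### 3.3 The Gibbs step

In this section, $\mu_\varphi\propto e^{-\varphi/T}$ for all $\varphi\in\mathcal C$. The next guarantee is obtained with standard sampling tools, and we have not optimized its exponents.

**Theorem 3.** *Let $F$ be convex on $\mathbb R^N$ and $1$-Lipschitz for $\|\cdot\|_1$, with $\min F=0$. Assume that $\{F\le1\}$ has Euclidean diameter at most $D$. Fix $\epsilon,\beta\in(0,1)$ and $T=\epsilon/N$, and let $\pi_T\propto e^{-F/T}$. Then $\int F\,d\pi_T\le\epsilon$. Start from the uniform distribution on an axis-parallel cube of side $2/N$ centered in $\{F\le1\}$. After*
$$O\big(N^7D^2\epsilon^{-3}\log(ND/\beta)\big)$$
*sweeps at temperature $T$, or $N$ times as many random updates, the iterate is within $\beta$ of $\pi_T$ in total variation.*

**Corollary 2.** *Suppose that, for every gauge and every starting point, some schedule makes cyclic descent with $\mu$ satisfy $F(\boldsymbol\alpha_t)\to\min F$ in probability. Then $\mu$ is Gibbs. Conversely, the Gibbs step has this property for every Lipschitz convex function with bounded sublevel sets.*

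## 4 Conclusion

Among line searches, only the Gibbs step makes cyclic coordinate descent a general method for non-smooth convex minimization. Our results have two limitations. Theorem 2 concerns a fixed noise level, and we leave its annealed version open. The bound of Theorem 3 is polynomial in $N$, so it does not give an efficient boosting algorithm over exponentially many trees.

## References

F. Ascolani, H. Lavenant, and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv preprint, 2024.

D. Bertsekas and J. Eckstein. Dual coordinate step methods for linear network flow problems. *Mathematical Programming*, 1988.

L. Blume. How noise matters. *Games and Economic Behavior*, 2003.

S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 1999.

I. Chlebicka, K. Łatuszyński, and B. Miasojedow. Solidarity of Gibbs samplers: the spectral gap. *Annals of Applied Probability*, 2025.

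S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE TPAMI*, 1984.

A. Grubb and J. A. Bagnell. Generalized boosting algorithms for convex optimization. In *ICML*, 2011.

A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 2006.

R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 1995.

S. P. Karimireddy, A. Koloskova, S. Stich, and M. Jaggi. Efficient greedy coordinate descent for composite problems. In *AISTATS*, 2019.

V. Kuznetsov, M. Mohri, and U. Syed. Multi-class deep boosting. In *NIPS*, 2014.

A. Laddha and S. Vempala. Convergence of Gibbs sampling: coordinate hit-and-run mixes fast. In *SoCG*, 2021.

Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. In *COLT*, 2021.

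A. Lenard. Thermodynamical proof of the Gibbs formula for elementary quantum systems. *Journal of Statistical Physics*, 1978.

Z.-Q. Luo and P. Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. *JOTA*, 1992.

H. Narayanan and P. Srivastava. On the mixing time of coordinate hit-and-run. *Combinatorics, Probability and Computing*, 2022.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

W. Pusz and S. Woronowicz. Passive states and KMS states for general quantum systems. *Communications in Mathematical Physics*, 1978.

P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 2002.

G. Roberts, J. Rosenthal, and P. Schwartz. Convergence properties of perturbed Markov chains. *Journal of Applied Probability*, 1998.

M. Telgarsky. A primal-dual convergence analysis of boosting. *JMLR*, 2012.

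P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *JOTA*, 2001.

V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In *ICML*, 2024.

J. Warga. Minimizing certain convex functions. *Journal of SIAM*, 1963.

## A Proof of Theorem 1

The proof is built on the following experiment. Given $\varphi,g\in\mathcal S$ and $\lambda>0$, draw $U\sim\mu_\varphi$ and $Z\sim\mu_g$ independently. Then update once more along the direction $(-\lambda,1)$:
$$Y=U+\lambda Z,\qquad Z'\sim\mu_{g+\varphi(Y-\lambda\,\cdot)},\qquad U'=Y-\lambda Z'. \tag{3}$$
Write $W=(U,Z)$ and $W'=(U',Z')$.

*Proof of (a).* Let
$$F=\max(\alpha_1+\alpha_2-\alpha_3,\ \alpha_1-\alpha_2+\alpha_3,\ -\alpha_1+\alpha_2+\alpha_3,\ -\alpha_1-\alpha_2-\alpha_3).$$
The four forms sum to zero and span the dual space, so $F$ is a gauge. At $(1,1,1)$, every line function equals $1+|s-1|$. No update moves this point, at any noise level. □

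*Proof of (b).* Here $\mu$ is neither exact nor Gibbs. By Lemma 2 below, there are $\varphi,g,\lambda$ for which $W$ and $W'$ have different distributions. By the Cramér–Wold theorem, some linear functional distinguishes them. Hence there is an affine function $\ell$ such that the ramp
$$k=k_1-k_2,\qquad k_1=\max(\ell,0),\qquad k_2=\max(\ell-1,0),$$
satisfies $\Delta=\mathrm E[k(W')-k(W)]\ne0$. Replacing $\ell$ by $1-\ell$ replaces $k$ by $1-k$, so we may assume $\Delta>0$.

We construct a gauge on which each sweep measures the noise level, runs the experiment at that scale, and adds a multiple of $k(W')-k(W)$ to one coordinate.

**Step 1: the experiment is robust.** For a polyhedral function $h(w)=\max_i(a_i\cdot w+b_i)$, let $\hat h(w,\tau)=\max_i(a_i\cdot w+b_i\tau)$. This equals $\tau h(w/\tau)$ when $\tau>0$. Put $\hat k=\hat k_1-\hat k_2$, and note that $|\hat k(w,\tau)|\le|\tau|$.

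Take polyhedral $\varphi_0,g_0\in\mathcal C$ and $\theta\in(0,1)$. A *perturbed experiment* differs from (3) in two ways.

* The functions $\varphi$ and $g$ are replaced by $\hat\varphi_0(\cdot,\tau)$ and $\hat g_0(\cdot,\tau)$, for some $\tau$ with $|\tau-1|\le\theta$.
* A $\theta$-Lipschitz function is added to each of the three line functions, keeping them in $\mathcal C$. It may depend on the earlier draws and on auxiliary randomness.

We claim that $\varphi_0,g_0,\theta$ can be chosen so that every perturbed experiment satisfies
$$\mathrm E[\hat k(W',\tau)-\hat k(W,\tau)]\ge\Delta/2. \tag{4}$$
Consider any sequence of perturbed experiments with $\varphi_0\to\varphi$, $g_0\to g$ and $\theta\to0$. The first two line functions converge to $\varphi$ and $g$ for every choice of the perturbations, so $W$ converges in distribution to $\mu_\varphi\otimes\mu_g$. Whenever the values of $W$ converge, the third line function converges to the corresponding strictly convex function in (3). By continuity of $\mu$, the pair $(W,W')$ converges in distribution to the unperturbed pair. Since $k$ is bounded and continuous, the left-hand side of (4) tends to $\Delta$. This proves the claim, and we fix such $\varphi_0,g_0,\theta$.

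**Step 2: the gauge.** Let $\nu=\mu_{|\cdot|}$ and $\gamma=\int|s|\,d\nu>0$. The coordinates, in the order in which they are updated, are
$$r_1,\dots,r_n,\ r_0,\ x_1,\ x_2,\ p',\ x_3,\ p.$$
For parameters $\epsilon,M,n,\delta$, define
$$\bar r=\frac1{n\gamma}\sum_{j=1}^n|r_j|,\qquad\tau=\frac{r_0}M,\qquad w=(u,z)=(x_1-\lambda x_3,\ x_2+x_3),\qquad y=p+p',$$
and
$$\begin{aligned}F={}&\sum_{j=1}^n|r_j|+\max(r_0,\,2M\bar r-r_0)+\hat\varphi_0(u,\tau)+\hat g_0(z,\tau)\\&+\max\big(y+2\epsilon\hat k_2(w,\tau),\,-y+2\epsilon\hat k_1(w,\tau)\big)+\delta\|\boldsymbol\alpha\|_1 .\end{aligned}$$
This is a maximum of finitely many linear forms. The two explicit maxima equal
$$M\bar r+|r_0-M\bar r|\qquad\text{and}\qquad\epsilon(\hat k_1+\hat k_2)+|y-\epsilon\hat k| .$$
The first is at least $M|\tau|$ and the second is non-negative. Since $\varphi_0$ and $g_0$ have slopes of both signs, $\hat\varphi_0+\hat g_0\ge-B|\tau|$ for some constant $B$. Thus, for $M\ge B$, we have $F\ge\delta\|\boldsymbol\alpha\|_1$ and $F$ is a gauge.

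**Step 3: one sweep at level 1.** The estimates below hold uniformly over the starting point. Implied constants do not depend on $\epsilon\le1$, $M$, $n$ or $\delta$. Let $\omega(\eta)$ be the supremum of $W_2(\mu_{|\cdot|+h},\nu)$ over all $\eta$-Lipschitz $h$ with $|\cdot|+h\in\mathcal C$. By continuity, $\omega(\eta)\to0$ as $\eta\to0$. Our parameters will keep all the values of $\omega$ that we use below 1.

For $j\ge1$, the line function of $r_j$ is $|r_j|$ plus an $\eta$-Lipschitz function, with $\eta=2M/(n\gamma)+\delta$. Given the past, the new $|r_j|$ has mean within $\omega(\eta)$ of $\gamma$ and bounded variance. The line function of $r_0$ is $|r_0-M\bar r|$ plus an $O(1/M+\delta)$-Lipschitz function. After these updates,
$$\|\tau-1\|_{L^2}=O\big(\omega(\eta)+n^{-1/2}+1/M\big). \tag{5}$$

The updates of $x_1,x_2,x_3$ draw $u$, draw $z$, and move $w$ along $(-\lambda,1)$. Their line functions are those of $\hat\varphi_0(u,\tau)+\hat g_0(z,\tau)$, plus $O(\epsilon+\delta)$-Lipschitz functions. Fix $\epsilon$ so that these perturbations are $\theta$-Lipschitz for all $\delta\le\epsilon$. When $|\tau-1|\le\theta$, the three updates form a perturbed experiment, and (4) holds conditionally. Otherwise, the difference in (4) is at least $-2|\tau|$. By (5), for $M$ large, then $n$ large, and all small $\delta$,
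$$\mathrm E[\hat k(W',\tau)-\hat k(W,\tau)]\ge\Delta/3 .$$

The line functions of $p'$ and $p$ are $|y-\epsilon\hat k(w,\tau)|$ plus $\delta$-Lipschitz functions. Thus, $y=\epsilon\hat k(W,\tau)+e$ after the update of $p'$, and $y=\epsilon\hat k(W',\tau)+e'$ after the update of $p$. The distributions of $e$ and $e'$ are both within $\omega(\delta)$ of $\nu$. The increment of $p$ over the sweep is therefore
$$\epsilon\big(\hat k(W',\tau)-\hat k(W,\tau)\big)+e'-e .$$
Its mean is at least $\epsilon\Delta/3-2\omega(\delta)$. Fix $\delta$ so small that this is at least $2\kappa$, where $\kappa=\epsilon\Delta/8$. Its second moment is bounded by a constant $C_0$.

**Step 4: arbitrary schedules.** Since $F$ is positively homogeneous, a sweep at level $\sigma$ from $\boldsymbol\alpha$ is $\sigma$ times a sweep at level 1 from $\boldsymbol\alpha/\sigma$. Given the past, the increment of $p$ in sweep $t$ thus has mean at least $2\kappa\sigma_t$ and variance at most $C_0\sigma_t^2\le C_0\sigma_t$.

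Let $X_t$ be the sum of the centered increments, and let $b_t=R+\kappa\sum_{s\le t}\sigma_s$. The sequence $b_t$ is predictable and increasing, so
$$X_t^2/b_t^2-\sum_{s\le t}C_0\sigma_s/b_s^2$$
is a supermartingale. The sum is at most $(C_0/\kappa)\int_R^\infty b^{-2}db=C_0/(\kappa R)$. By optional stopping, with probability at least $1-C_0/(\kappa R)$, we have $|X_t|<b_t$ for all $t$. On this event, $p(\boldsymbol\alpha_t)\ge p(\boldsymbol\alpha_0)-R+\kappa\sum_{s\le t}\sigma_s$. Since $F\ge\delta|p|$, this proves (2). □

It remains to show that the experiment detects every other rule. We use the local asymptotic normality expansion of classical statistics.

**Lemma 2.** *If $W$ and $W'$ have the same distribution for all $\varphi,g\in\mathcal S$ and $\lambda>0$, then $\mu$ is exact or Gibbs.*

*Proof.* The assumption says that the conditional distribution of $Z$ given $Y$ is $\mu_{g+\varphi(Y-\lambda\cdot)}$.

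Let $Z\sim\mu_q$ and $T=\operatorname{Var}(Z)$. Fix $\varphi\in\mathcal S$, and let $U,U_1,U_2,\dots$ be independent draws from $\mu_\varphi$, independent of $Z$. Put $\lambda=n^{-1/2}$ and $Y_j=U_j+\lambda Z$. Apply the assumption $n$ times, each time conditionally on the preceding $Y_j$. This shows that, given $Y_1,\dots,Y_n$, the variable $Z$ has distribution $\mu_{G_n}$, where
$$G_n(z)=q(z)+\sum_{j=1}^n\varphi(Y_j-\lambda z).$$
With $S_n=n^{-1/2}\sum_j\varphi'(U_j)$, we have
$$G_n'(Z)=Z-S_n,\qquad G_n''(z)=1+\frac1n\sum_j\varphi''(U_j)+O\big(n^{-1/2}|z-Z|\big). \tag{6}$$

All the $G_n$ lie in one class $\mathcal C_{1,b}$. Let $m_n$ be the minimizer of $G_n$. By (F1), $Z-m_n$ is bounded in $L^2$. Hence so are $G_n'(Z)$ and $S_n$, which forces $\mathrm E[\varphi'(U)]=0$.

Let $J=1+\mathrm E[\varphi''(U)]$. By (6), $G_n(m_n+\cdot)\to Jq$ in probability, and $Z-S_n=J(Z-m_n)+o_P(1)$. By continuity of $\mu$, the conditional distribution of $Z-m_n$ given the $Y_j$ converges in probability to the fixed distribution $\mu_{Jq}$. Thus, $Z-S_n$ is asymptotically independent of any tight sequence of functions of the $Y_j$.

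For a smooth compactly supported $h$, one such sequence is
$$\frac1{\sqrt n}\sum_j\big(h(Y_j)-\mathrm E[h(U)]\big)=\frac1{\sqrt n}\sum_j\big(h(U_j)-\mathrm E[h(U)]\big)+Z\,\mathrm E[h'(U)]+o_P(1).$$
By the central limit theorem, $S_n$ and the sum on the right converge jointly to a Gaussian pair $(S,A)$. This pair is independent of $Z$ and has covariance $\mathrm E[\varphi'(U)h(U)]$. It follows that $Z-S$ and $A+Z\,\mathrm E[h'(U)]$ are independent. Their covariance is $T\,\mathrm E[h'(U)]-\mathrm E[\varphi'(U)h(U)]$, so (1) holds and Lemma 1 applies. □

*Proof of Corollary 1.* The function $F-\delta\|\cdot\|_1$ has finitely many coordinate slopes. Choose $\delta$ different from their absolute values, so that every line function of $F$ has a unique minimizer. Let $Q$ be the sweep kernel of $\mu$ at level 1, and $Q_L$ that of $P^L$. By assumption, $Q_L(\boldsymbol\alpha^L,\cdot)\to Q(\boldsymbol\alpha,\cdot)$ weakly whenever $\boldsymbol\alpha^L\to\boldsymbol\alpha$.

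Suppose that $e_L$ is bounded along a subsequence. Then there are times $t_L\ge L$ such that the average $\rho_L$ of the distributions of the first $t_L$ iterates has bounded $\int F\,d\rho_L$. These averages are tight, and $\rho_LQ_L$ is within $1/L$ of $\rho_L$ in total variation. Any weak limit point is therefore invariant under $Q$. This is impossible, since (2) shows that $F(\boldsymbol\alpha_t)\to\infty$ almost surely under $Q$, from every starting point. □

## B Proof of Theorem 2

We attach one rarely updated coordinate to several small systems, and show that it drifts unless (1) holds.

### B.1 Cells

Let $C_b^\infty$ be the set of smooth functions that are bounded together with all their derivatives. A *cell* is a strongly convex function $\psi$ of one or two variables, with a direction $v\ne0$. It has one of the following forms, where $\varphi\in\mathcal S$.

1. $\psi=\varphi$.
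2. $\psi(u,y)=\varphi(u)+\varphi(y)+\epsilon k(u)h(y)$. Here $k,h\in C_b^\infty$, the function $k$ vanishes on an open set of positive $\mu_\varphi$-measure, and $\epsilon>0$ is small enough.

Consider random-order descent on a cell. For the first form, one update produces the stationary distribution $\pi=\mu_\varphi$.

For the second form, every line function is $\varphi$ plus an $O(\epsilon)$-Lipschitz function. Thus, from every state, an updated variable has bounded second moment, and an update of $u$ gives $k(u)=0$ with probability bounded below. In that event, updating $y$ and then $u$ produces a state independent of the past. By Doeblin's theorem, the chain converges in total variation to a unique stationary distribution $\pi$, uniformly over the starting state.

Each cell defines a random function $G(\eta)=\psi(w+\eta v)$, with $w\sim\pi$. We write $m(G)$ for the mean of $\mu_G$.

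**Lemma 3.** *If $\Delta=\mathrm E[m(G_1+\dots+G_n)]\ne0$ for some finite collection of independent cells, then the conclusion of Theorem 2 holds.*

*Proof.* Assume $\Delta>0$; the other case is symmetric. Give each cell variable $L$ coordinates of its own, and add one coordinate $p$. For cell $j$, let $w_j$ be $pv_j$ plus the vector formed by the sums of these groups of $L$ coordinates. For $\delta\in(0,1]$, define
$$F=\sum_j\psi_j(w_j)+\delta\sqrt{1+p^2}.$$
This function has the required regularity. Between updates of $p$, each cell follows its own random-order chain, and the cells are independent given their numbers of updates.

Let $\mathcal F_i$ be the history through the $i$th update of $p$, and let $\eta_i$ be the step taken. Let $D_i$ be the norm of $w=(w_j)_j$ just after this update, and $\tilde w$ the value of $w$ just before the next one. Below, $C$ denotes constants independent of $L$ and $\delta$.

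A given cell variable receives no update in this interval with probability $1/(L+1)$. Hence $\mathrm E[\|\tilde w\|^2\mid\mathcal F_i]\le C(1+D_i^2/L)$. The line function of $p$ belongs to a fixed class $\mathcal C_{a,b}$, and its slope at the current point is $O(1+\|\tilde w\|)$. By (F1),
$$\mathrm E[\eta_{i+1}^2+D_{i+1}^2\mid\mathcal F_i]\le C(1+D_i^2/L). \tag{7}$$

As $L\to\infty$, the number of updates of each cell in the interval tends to infinity in probability. The conditional distribution of $\tilde w$ is therefore within some deterministic $\zeta_L\to0$ of $\bigotimes_j\pi_j$ in total variation. By (F2), the last term of $F$ changes the mean step by at most some $\omega(\delta)$ that tends to 0 with $\delta$. A maximal coupling and the Cauchy–Schwarz inequality give
$$\mathrm E[\eta_{i+1}\mid\mathcal F_i]\ge\Delta-\omega(\delta)-C\sqrt{\zeta_L}\,(1+D_i). \tag{8}$$

For large $L$, (7) shows that $(D_i)$ and $(\eta_i)$ are bounded in $L^2$, and that $\mathrm E[D_{i+1}\mid\mathcal F_i]\le C+D_i/2$. The strong law for martingale differences then gives $\limsup_I\frac1I\sum_{i\le I}D_i\le2C$ almost surely. For $L$ large and $\delta$ small, the same law and (8) give $\liminf_I\frac1I\sum_{i\le I}\eta_i\ge\Delta/2$. A fixed fraction of all steps update $p$, and $F-\delta|p|$ is bounded below. The lemma follows. □

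### B.2 Consequences of zero drift

By Lemma 3, it suffices to show that $\mu$ is exact or Gibbs under the assumption
$$\mathrm E[m(G_1+\dots+G_n)]=0\quad\text{for all finite collections of independent cells.} \tag{9}$$
Given a cell, take $n$ independent copies of it with direction $v/\sqrt n$. Their sum $H_n(\eta)=\sum_jG_j(\eta/\sqrt n)$ lies in a class $\mathcal C_{a,b}$ that does not depend on $n$.

**Step 1: $\mathrm E[G'(0)]=0$ for every cell.** The slope $H_n'(0)$ has mean $\sqrt n\,\mathrm E[G'(0)]$ and bounded variance. The minimizer of $H_n$ is $-H_n'(0)$ divided by a number in $[a,b]$. By (F1), it differs from $m(H_n)$ by a bounded amount. If $\mathrm E[G'(0)]\ne0$, then $|\mathrm E[m(H_n)]|\to\infty$, contradicting (9). For cells of the first form, we obtain
$$\int\varphi'\,d\mu_\varphi=0\qquad\text{for all }\varphi\in\mathcal S. \tag{10}$$
In particular, $Z\sim\mu_q$ is centered. Let $T=\mathrm E[Z^2]$.

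**Step 2: $\mathrm E[G'(0)^2]=T\,\mathrm E[G''(0)]$ for every cell.** Rescale $v$ so that $\mathrm E[G''(0)]=1$, and put $V=\mathrm E[G'(0)^2]$. The third derivatives of $\psi$ are bounded. Hence, by Step 1, $H_n$ converges in distribution to $q(\eta)+\sqrt V\xi\eta$, where $\xi$ is a standard Gaussian.

Fix $\chi\in\mathcal S$ with $\chi''=2+\tanh$, so that $\chi'''>0$. Add to the collection the cell $\chi$, with direction $\lambda\in(0,1]$ and variable $U\sim\mu_\chi$. By (F1), the random means in (9) are bounded in $L^2$, so we may let $n\to\infty$. We obtain $\mathrm E[X]=0$, where
$$X\sim\mu_H,\qquad H(\eta)=q(\eta)+\sqrt V\xi\eta+\chi(U+\lambda\eta).$$
Applying (10) to $H$ and averaging over $\xi$ gives
$$\mathrm E[X\mid U]=-\lambda\,\mathrm E[\chi'(U+\lambda X)\mid U].$$
Since $X$ is bounded in $L^2$ uniformly in $\lambda$, this implies
$$\mathrm E[\chi'(U+\lambda X)]=0,\qquad\mathrm E[\chi''(U)X]=-\lambda\,\mathrm E[\chi''(U)\chi'(U)]+O(\lambda^2). \tag{11}$$

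As $\lambda\to0$, the pair $(U,X)$ converges in $W_2$ to $(U,Z-\sqrt V\xi)$, with $U,Z,\xi$ independent. This follows from the continuity of $\mu$, with domination provided by (F1). Expand the first identity of (11) to second order, and use (10) and the second identity:
$$0=\lambda^2\Big(-\mathrm E[\chi''(U)\chi'(U)]+\tfrac12\,\mathrm E[\chi'''(U)]\,(T+V)\Big)+o(\lambda^2).$$
Since $\mathrm E[\chi'''(U)]>0$, the value of $V$ is the same for all cells. For the cell $\psi=q$ with $v=1$, it equals $T$.

**Step 3: Stein's identity.** Fix $\varphi\in\mathcal S$. If $T=0$, Step 2 gives $\varphi'=0$ almost surely under $\mu_\varphi$, so (1) holds. Assume now that $T>0$. By Steps 1 and 2, $\varphi'$ has positive variance under $\mu_\varphi$, which is therefore not a point mass.

Take a cell of the second form. Step 2 holds for every direction $v$, so polarization gives
$$\mathrm E_\pi[\partial_u\psi\,\partial_y\psi]=T\epsilon\,\mathrm E_\pi[k'(u)h'(y)]. \tag{12}$$
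By stationarity, $\pi=(\pi_u+\pi_y)/2$, where $\pi_u$ and $\pi_y$ are obtained from $\pi$ by updating $u$ and $y$ respectively. Under $\pi_u$, (10) gives $\mathrm E[\partial_u\psi\mid y]=0$, and similarly under $\pi_y$. Thus,
$$\mathrm E_{\pi_u}[\partial_u\psi\,\partial_y\psi]=\epsilon\,\mathrm E_{\pi_u}[\partial_u\psi\,k(u)h'(y)],\qquad\mathrm E_{\pi_y}[\partial_u\psi\,\partial_y\psi]=\epsilon\,\mathrm E_{\pi_y}[\partial_y\psi\,k'(u)h(y)].$$

Updating one variable preserves the marginal of the other, so $\pi$, $\pi_u$ and $\pi_y$ have the same marginals. As $\epsilon\to0$, the distribution of every update tends to $\mu_\varphi$ in $W_2$, uniformly over the state. Hence all three measures tend to $\mu_\varphi\otimes\mu_\varphi$ in $W_2$.

Divide (12) by $\epsilon$ and take the limit. With expectations under $\mu_\varphi$ and $A(k)=\mathrm E[\varphi'k]-T\,\mathrm E[k']$, we obtain
$$A(k)\,\mathrm E[h']+A(h)\,\mathrm E[k']=0. \tag{13}$$
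The support of $\mu_\varphi$ contains two points, and every $k\in C_b^\infty$ is a sum of two functions of $C_b^\infty$, each vanishing near one of them. By linearity, (13) holds for all $k,h\in C_b^\infty$. Taking $k=h=\tanh$ gives $A(\tanh)=0$. Taking $h=\tanh$ then gives $A(k)=0$ for all $k$. This is (1), and Lemma 1 completes the proof of Theorem 2. □

## C Proof of Theorem 3

We condition on a noisy copy of the sample, a device used in proximal sampling [Lee et al., 2021]. We also use the following result [Kannan et al., 1995, Bobkov, 1999]: every log-concave random vector $Y$ satisfies
$$\operatorname{Var}(h(Y))\le C\,\mathrm E\|Y-\mathrm EY\|^2\;\mathrm E\|\nabla h(Y)\|^2$$
for all locally Lipschitz $h$. In this appendix, $C$ denotes absolute constants.

*Proof.* Place a minimizer at the origin and let $X\sim\pi_T$. By convexity, $F(x)\le\nabla F(x)\cdot x$. Integration by parts gives
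$$\mathrm E[F(X)]\le NT=\epsilon,\qquad\mathrm E[F(X)^2]\le T(N\epsilon+NT)\le2 .$$
Since $\|x\|\le D\max(1,F(x))$, we get $\mathrm E\|X\|^2\le3D^2$. The Lipschitz condition also gives $D\ge2$.

Updating coordinate $i$ acts on densities relative to $\pi_T$ as the orthogonal projection $Q_ig=\mathrm E[g(X)\mid X_j,\ j\ne i]$ in $L^2(\pi_T)$. For bounded $g$, put $\mathcal E(g)=\sum_i\|g-Q_ig\|^2$.

Let $\ell=T/N$. Let $Y$ be $X$ plus noise whose coordinates are independent, with density $\rho(s)\propto(1-s^2/\ell^2)^2$ on $[-\ell,\ell]$. This density is log-concave and has Fisher information $10/\ell^2$. Given $Y=y$, we have $|F(X)-F(y)|\le T$. The conditional density of $X$ is therefore within a factor $e^2$ of the product density $\prod_i\rho(y_i-x_i)$.

Apply the Efron–Stein inequality to this product. Since $Q_ig$ does not depend on $x_i$, we obtain
$$\mathrm E[\operatorname{Var}(g(X)\mid Y)]\le e^4\mathcal E(g).$$
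The gradient of $h(y)=\mathrm E[g(X)\mid Y=y]$ is the conditional covariance of $g(X)$ with the vector $((\rho'/\rho)(y_i-X_i))_i$. By the Cauchy–Schwarz inequality,
$$\|\nabla h(y)\|^2\le10e^2\ell^{-2}\operatorname{Var}(g(X)\mid Y=y).$$
Since $Y$ is log-concave, the law of total variance gives
$$\operatorname{Var}(g)\le K\mathcal E(g),\qquad K=CD^2/\ell^2=CN^4D^2/\epsilon^2 .$$

It follows that the random update $\frac1N\sum_iQ_i$, which is positive semi-definite, multiplies the variance by at most $1-1/(NK)$. For a sweep, put $g_0=g$ and $g_i=Q_ig_{i-1}$. Then
$$\|g-Q_ig\|^2\le\|g-g_i\|^2\le N\sum_j\|g_j-g_{j-1}\|^2=N\big(\operatorname{Var}(g)-\operatorname{Var}(g_N)\big).$$
Summing over $i$ shows that a sweep multiplies the variance by at most $1-1/(N^2K)$.

Finally, the set $\{F\le2\}$ contains the starting cube, has $\pi_T$-measure at least $1/2$, and has volume at most $(4D)^N$. The initial density relative to $\pi_T$ is therefore at most $2(2ND)^Ne^{2N/\epsilon}$, and so is its variance. The total variation distance is at most the square root of the variance, which gives the stated bound. □

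*Proof of Corollary 2.* The first statement follows from Theorem 1. In case (b), take $R=2C$, with the constant $C$ of that theorem, and $p(\boldsymbol\alpha_0)=R+1$.

For the converse, shift $F$ and rescale the coordinates so that the assumptions of Theorem 3 hold. This does not affect the Gibbs step. After one sweep, the iterate has a density. Bounded densities are dense in $L^1$, so the contraction above gives convergence in total variation at every temperature below $1/N$.

Use temperatures $T_j=2^{-j}T_0$ with $T_0$ small, and hold each one until the iterate is within $1/j$ of $\pi_{T_j}$. We have
$$\mathrm{KL}(\pi_{T_j}\|\pi_{T_{j+1}})\le\mathrm E_{\pi_{T_j}}[F]/T_j\le N,$$
and updates at temperature $T_{j+1}$ do not increase this divergence. Thus, throughout stage $j+1$, the event $B=\{F>\eta\}$ has probability at most
$$\frac1j+\frac{N+\log2}{\log(1/\pi_{T_{j+1}}(B))}.$$
Since $\pi_{T_{j+1}}(B)\le NT_{j+1}/\eta$, this tends to zero for every $\eta>0$. □

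## D Relationship with other algorithms

The use of Gibbs distributions for convex minimization is well established [Kalai and Vempala, 2006]. Polynomial mixing bounds for the coordinate sampler are known for uniform distributions on convex bodies [Laddha and Vempala, 2021, Narayanan and Srivastava, 2022] and for smooth log-concave targets [Ascolani et al., 2024]. Chlebicka et al. [2025] compare cyclic and random scans through alternating projections, as we do in Appendix C. Theorem 3 belongs to this line of work. Our contribution is the converse given by Theorems 1 and 2.

The closest negative results concern particular rules. Voráček and Werner [2024] show that a variant of coordinate descent can cycle on a piecewise-affine convex function. Roberts et al. [1998] show that small rounding errors can destroy the ergodicity of a Markov chain. In game theory, Blume [2003] studies which noise models select the same equilibria as the logit response.

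Smoothing [Nesterov, 2005] and boosting with accumulated residuals [Grubb and Bagnell, 2011] do minimize non-smooth objectives. This is consistent with Theorem 1, since the first changes the objective and the second keeps a memory across updates.
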